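# A Sharp Logarithmic Price of Switching for the Disagreement $H_2$-Norm of First-Order Consensus with Packet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hespe and Werner bounded the $H_2$-norm of multi-agent systems with Bernoulli packet loss and switching graphs by linear matrix inequalities (LMIs) that use only an interval containing the non-zero Laplacian eigenvalues. We determine how far this bound can be lowered once the performance on each fixed graph is known. The setting is first-order consensus on connected, undirected, unweighted graphs of maximum degree $d$, with gain $\kappa\le 1/(d+1)$ and the deviation from the average as output. Let $U$ be the LMI bound on the squared norm, and $F$ the largest squared norm of the mean dynamics on a fixed graph. If both directions of a link fail together, the squared norm under switching is at most $(j_0^{-2}+o(1))F\ln(U/F)$ as $U/F\to\infty$, where $j_0$ is the first zero of the Bessel function $J_0$. Graphs of maximum degree three attain this bound for every fixed positive transmission probability and every fixed $\kappa\le1/4$. For these parameters and $N$ agents, the largest factor by which switching can exceed the worst fixed graph is $(0.1729\ldots+o(1))\ln N$. If the two directions are arbitrarily correlated, the constant is determined up to a factor $1+O(\kappa)$.

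## 1. Introduction

Large networks of identical agents are usually analysed through conditions that have the size of a single agent (Massioni and Verhaegen, 2009). Hespe and Werner (2023) showed that such conditions bound the $H_2$-norm even when random packet loss is combined with arbitrary switching of the graph. To assess their bound, they simulated first-order consensus under constant, sequential and random switching, since the worst switching sequence was not available.

Such a comparison leaves a question open. If the bound lies far above the performance of every fixed graph, then either the bound is conservative, or some untested sequence is far worse than all constant ones. How much of the gap can be due to switching? The answer limits every attempt to improve the bound through the performance of the individual graphs.

For a fixed graph without loss, the squared $H_2$-norm from the disturbances to the disagreement is a sum over the Laplacian eigenvalues, studied as network coherence (Xiao et al., 2007; Bamieh et al., 2012). Existing work on switching suggests that it costs little. Cen et al. (2026) find that stationary Markov switching between two graphs does not increase the steady-state error. For lazy reversible random walks with a common stationary distribution, Shimizu and Shiraga (2021), building on Sauerwald and Zanetti (2019), bound the mixing, hitting and coalescing times by a constant times the worst static hitting time $t_{\rm HIT}$. Without packet loss, their decay estimate also bounds the squared $H_2$-norm by $O(t_{\rm HIT}\ln N)$. However, $t_{\rm HIT}$ can exceed the static squared norm by a power of $N$, and the estimate does not show whether the logarithm is necessary.

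We answer the question for the disagreement output and gains $\kappa\le1/(d+1)$. Theorem 1 reduces the gap between the LMI bound and the fixed graphs to its logarithm, using a storage function that is nonlinear in the state covariance. Theorem 2 shows, for $\kappa\le 1/4$, that the logarithm is necessary. The leading constants of the two theorems coincide when the loss is symmetric.

Section 2 introduces the model and Section 3 states the results. Section 4 gives the extremal networks and shows that no such improvement exists for the Laplacian output. Section 5 concludes, and the appendices contain the proofs.

## 2. Problem Setup

### 2.1 Notation & Definitions

Let $e_i$ be the $i$th unit vector, $a_{ij}:=e_i-e_j$, and $\Pi:=I-\mathbf 1\mathbf 1^T/N$. The range of $\Pi$ is the disagreement space. Inequalities between vectors are entrywise, $y\circ y$ is the entrywise square, and $\|\cdot\|_F$ is the Frobenius norm. In a connected graph with Laplacian $L$, the effective resistance between $i$ and $j$ is $a_{ij}^TL^+a_{ij}$. It is a metric, and it is at most 1 for neighbours.

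The Bessel functions $J_0,J_1$ are bounded by 1 in modulus and satisfy (Watson, 1944)

$$J_0'=-J_1,\qquad (yJ_1)'=yJ_0,\qquad \varrho(y):=\frac{J_1(y)}{J_0(y)}=\sum_{\zeta}\frac{2y}{\zeta^2-y^2},\tag{1}$$

where $\zeta$ runs over the positive zeros of $J_0$. The smallest is $j_0=2.4048\ldots$. By (1), $\varrho(y)/y$ is positive and increasing on $(0,j_0)$.

### 2.2 Consensus with Packet Loss

Consider undirected, unweighted graphs $\mathcal G_s$, $s\in\mathcal K$, on $N\ge2$ vertices, with Laplacians $L_s$ and maximum degree $d$. A deterministic sequence $\nu$ selects the graph at each time, and

$$x^i_{k+1}=x^i_k+\kappa\sum_{j\sim i}\alpha_k^{ij}(x_k^j-x_k^i)+w_k^i,\qquad z_k=\Pi x_k,\tag{2}$$

where $j\sim i$ denotes adjacency in $\mathcal G_{\nu_k}$.

**Assumption 1.** $0<\underline\lambda\le\lambda_i(L_s)\le\bar\lambda$ for $2\le i\le N$ and all $s\in\mathcal K$.

**Assumption 2.** Each $\alpha_k^{ij}$ is Bernoulli distributed with mean $p\in(0,1]$. The pairs $(\alpha_k^{ij},\alpha_k^{ji})$ are mutually independent over links and times. The dependence within each pair is arbitrary.

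**Assumption 3.** $0<\kappa\le1/(d+1)$.

The first two assumptions are the network model of Hespe and Werner (2023). The third is additional and makes each undisturbed update a convex combination. The loss is *symmetric* if $\alpha_k^{ij}=\alpha_k^{ji}$, which includes the case $p=1$. We abbreviate

$$q:=1-p,\qquad h:=\kappa p,\qquad W_s:=I-hL_s.$$

### 2.3 Performance Measures

Write (2) as $x_{k+1}=A_kx_k+w_k$, and put $\Phi_0:=I$ and $\Phi_k:=A_k\cdots A_1$. The $H_2$-norm of Hespe and Werner (2023) adds the output energies of all unit impulses at time zero:

$$\|P\|_{H_2}^2=\sup_\nu H(\nu),\qquad H(\nu):=\sum_{k\ge0}\mathbb E\|\Pi\Phi_k\|_F^2.$$

Let $H_{\rm c}$ be the largest value of $H(\nu)$ over constant sequences. Its counterpart for the mean dynamics is

$$F:=\max_{s\in\mathcal K}\sum_{i=2}^N\frac1{1-(1-h\lambda_i(L_s))^2}.$$

On the disagreement space, the agent-sized LMIs of Hespe and Werner read $(1-h\lambda)^2Q+2h\kappa q\lambda Q+1<Q<\gamma^2$ for $\lambda\in\{\underline\lambda,\bar\lambda\}$, with $Q>0$. The best bound on $\|P\|^2_{H_2}$ that they yield is

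$$U:=\frac{N-1}{\delta},\qquad \delta:=\min_{\lambda\in\{\underline\lambda,\bar\lambda\}}h\lambda(2-2\kappa q-h\lambda),$$

with $U:=\infty$ if $\delta\le0$. We measure the gap by $R:=\min\{U/F,\,2N\}\ge1$.

## 3. Limits of Robust Performance Analysis

### 3.1 Upper Bounds

Set $b:=1$ if the loss is symmetric and $b:=(1+\kappa)/(1-\kappa)$ otherwise.

**Theorem 1.** *Under Assumptions 1–3, the following statements hold for system (2).*

*(i) $F\le H_{\rm c}\le F/(1-\kappa d)$. For symmetric loss, also $H_{\rm c}\le F+N/(2h)$.*

*(ii) If $\hat F:=bF/(1-\kappa)$ satisfies $\hat F\le U<\infty$, then*

$$\|P\|_{H_2}^2\le\hat F\big(1+\ln(U/\hat F)\big).\tag{3}$$

*(iii) For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that*

$$\|P\|_{H_2}^2\le F\Big[\Big(\frac b{j_0^2}+\varepsilon\Big)\ln R+C_\varepsilon\Big].\tag{4}$$

*Proof.* See Appendix A. ∎

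**Remark 1.** The explicit bound (3) never exceeds $U$. It requires the spectra of the graphs, or an upper estimate of $F$, but no eigenvectors. For all labellings of a cycle, with $\kappa$ and $p$ fixed, it lowers the bound from order $N^3$ to order $N^2\ln N$.

### 3.2 A Matching Lower Bound

**Theorem 2.** *Fix $p\in(0,1]$ and $\kappa\in(0,1/4]$. For every sufficiently large $N$ there are connected graphs on $N$ vertices with maximum degree three, and a sequence $\nu$, such that every loss model satisfying Assumption 2 gives*

$$H(\nu)\ge\big(j_0^{-2}-o(1)\big)F\ln N.\tag{5}$$

*For symmetric loss, (5) also holds with $H_{\rm c}$ in place of $F$. With $\underline\lambda=\min_s\lambda_2(L_s)$ and $\bar\lambda=6$, these graphs satisfy $U\le2NF$. The sequence has $O(\ln^2N)$ switches, at least $\ln^2N$ steps apart.*

*Proof.* See Section 4.1 and Appendix B. ∎

For these graphs, $R=U/F$ tends to infinity and $\ln R\le\ln(2N)$. Hence the coefficient of $\ln R$ in (4) cannot be lowered below $j_0^{-2}$ by any method, even if a fixed dwell time is imposed.

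**Corollary 1.** *Fix $p\in(0,1]$, $\kappa\in(0,1/4]$ and, for each $N$, a loss model satisfying Assumption 2. Let $\pi_N$ be the largest value of $\|P\|_{H_2}^2/H_{\rm c}$ over families of connected graphs on $N$ vertices that satisfy Assumption 3. For symmetric loss,*

$$\lim_{N\to\infty}\frac{\pi_N}{\ln N}=\frac1{j_0^2}=0.1729\ldots$$

*For arbitrary loss,*

$$\frac{1-3\kappa}{j_0^2}-o(1)\le\frac{\pi_N}{\ln N}\le\frac{1+\kappa}{(1-\kappa)j_0^2}+o(1).$$

*Proof.* The upper bounds follow from (4), $R\le2N$ and $F\le H_{\rm c}$. The lower bounds follow from Theorem 2 and from Theorem 1(i) with $d=3$. ∎

## 4. Worst-Case Examples

### 4.1 Clusters on Paths of Varying Length

The networks of Theorem 2 consist of well-connected clusters, each joined to a hub by a path. The switching changes the path lengths so that cluster $i$ retains energy until time $T/i$. The output energy is then of order $\sum_iT/i$, a logarithmic multiple of $T$. Nevertheless, the lengths can be scheduled so that every single graph has a squared norm of order $T$.

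**The profile.** For $t\in(0,1]$, let $y\in[0,j_0)$ solve $J_0(y)^2=t$, and set

$$f(t):=y\varrho(y),\qquad\psi(t):=y^2/j_0^2.$$

Put $\psi(0):=1$, and $f(t):=0$ for $t>1$. Both functions are non-increasing, and $f(t)\to\infty$ as $t\to0$. We have $tf(t)=yJ_0J_1\le3$ and $dt/dy=-2J_0J_1$, so that

$$-\frac{\psi'(t)}{\psi(t)}=\frac1{tf(t)}\quad(0<t<1),\qquad I_0:=\int_0^1f\,dt=j_0^2\int_0^1\psi\,dt.\tag{6}$$

For the second identity, its two sides equal $2\int_0^{j_0}yJ_1^2\,dy$ and $2\int_0^{j_0}yJ_0^2\,dy$. These agree because $(yJ_0J_1)'=y(J_0^2-J_1^2)$.

**The blocks.** By Friedman (2008), a uniformly random cubic graph has $\lambda_2(L)\ge3-2\sqrt2-o(1)$ with probability tending to one. For large $n$, there is thus a cubic graph on $2\lfloor n/5\rfloor$ vertices with $\lambda_2\ge0.1$, whose effective resistances are at most 20. Subdivide every edge once, and up to four edges a second time, to reach $n$ vertices. We call the result a *block*. It has at least $n/2$ vertices of degree two, and its effective resistances are at most $C_0:=62$.

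**The graphs.** Define

$$\Lambda:=\lceil\ln^3N\rceil,\quad T:=\Lambda^2N,\quad M:=\lfloor N/\Lambda^5\rfloor,\quad n_i:=\lceil\Lambda\sqrt{T/i}\,\rceil\quad(1\le i\le M).$$

Let $t_0:=\Lambda$ and $t_s:=\lceil(1+1/\ln N)t_{s-1}\rceil$, and let $\bar s$ be the first index with $t_{\bar s}\ge T$. Then $\bar s=O(\ln^2N)$, $t_s-t_{s-1}\ge\ln^2N$, and $t_s/t_{s-1}\to1$ uniformly. For $1\le s\le\bar s$, put

$$r_{is}:=t_s\,f(it_{s-1}/T),\qquad\ell_{is}:=\lceil2hr_{is}/n_i\rceil+\Lambda.$$

Since $T/i\ge\Lambda^7$ and $r_{is}\le6T/i$ for large $N$, we have, uniformly in $i$ and $s$,

$$\sum_in_i\le2\Lambda\sqrt{TM}+M=o(N),\qquad\ell_{is}\ge\Lambda,\qquad\ell_{is}/n_i=O(\Lambda^{-2}).\tag{7}$$

Fix disjoint vertex sets $\mathcal B_i$ of sizes $n_i$ and place a block on each. In $\mathcal G_s$, a path with $\ell_{is}$ edges joins $\mathcal B_i$ to the hub, which is a block on all $N-o(N)$ remaining vertices. The paths are disjoint and are attached at vertices of degree two, so the maximum degree is three.

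The sequence $\nu$ uses $\mathcal G_1$ up to time $t_1$, then $\mathcal G_s$ for $t_{s-1}<k\le t_s$, and finally stays at $\mathcal G_{\bar s}$.

### 4.2 Influence of the Performance Output

The simulations of Hespe and Werner (2023) use the output $z_k=L_{\nu_k}x_k$, for which their LMIs give

$$U'=\frac{(N-1)\bar\lambda}{h(2-2\kappa q-h\bar\lambda)}.$$

For this output, and with growing degrees, switching can account for the entire gap.

**Proposition 1.** *Attach a path to the complete graph on $m$ vertices to obtain $N=\lfloor m^{3/2}\rfloor$ vertices, and admit all relabellings of this graph. Take $\bar\lambda=m+4$, $\kappa=1/\bar\lambda$ and $z_k=L_{\nu_k}x_k$. Under Assumption 2, the squared $H_2$-norm is $(1-o(1))U'$ as $m\to\infty$, while every constant sequence has output energy $O(m^{-1/2})U'$.*

*Proof.* See Appendix C. ∎

## 5. Conclusions

For first-order consensus with disagreement output and gain $\kappa\le1/(d+1)$, the gap between the scalable LMI bound and the worst fixed graph can be reduced to its logarithm. In general it cannot be reduced further, and for symmetric loss the optimal coefficient is $j_0^{-2}$. For the Laplacian output, the LMI bound can be asymptotically exact even when all fixed graphs perform far better. The exact coefficient for asymmetric loss remains open, and larger gains and higher-order agents are not covered.

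## Appendix A. Proof of Theorem 1

Fix $\nu$. At step $k$, write $L$ and $W$ for $L_{\nu_k}$ and $W_{\nu_k}$. Let $G:=\sum_{l\ge0}\Pi W^{2l}=(I-W^2)^+$, so that $\operatorname{tr}G\le F$.

Assumption 3 gives $\kappa\le1/2$ and $b\le3$. It also makes $A_k$ row stochastic and $W$ doubly stochastic. Since $\|L\|\le2d$,

$$I-W^2\succeq2h(1-hd)L,\qquad1-hd\ge\max\{q,\kappa\}.\tag{A.1}$$

Define

$$X_k:=\mathbb E[\Phi_k\Phi_k^T],\qquad\Sigma_k:=\Pi X_k\Pi,\qquad m_k:=\operatorname{tr}\Sigma_k.$$

Then $m_0=N-1$ and $H(\nu)=\sum_km_k$.

The deviation $A_k-W$ is the sum over the links $\{i,j\}$ of $\zeta_{ij}a_{ij}^T$, where $\zeta_{ij}=\kappa(p-\alpha_k^{ij})e_i-\kappa(p-\alpha_k^{ji})e_j$. These vectors are independent and centred, with covariances

$$K_{ij}=h\kappa q\,\big[e_ie_i^T+e_je_j^T-\rho_{ij}(e_ie_j^T+e_je_i^T)\big],\qquad|\rho_{ij}|\le1.$$

Because $A_k\mathbf 1=\mathbf 1$, it follows that

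$$\Sigma_k=S_k+\Pi Z_k\Pi,\qquad S_k:=W\Sigma_{k-1}W,\qquad Z_k:=\sum_{\{i,j\}}(a_{ij}^T\Sigma_{k-1}a_{ij})K_{ij}.\tag{A.2}$$

Let $D_k:=\operatorname{tr}((I-W^2)\Sigma_{k-1})$. We have $\operatorname{tr}Z_k=2h\kappa q\operatorname{tr}(L\Sigma_{k-1})$, so (A.1) gives

$$\operatorname{tr}Z_k\le\kappa D_k,\qquad m_{k-1}-m_k\ge D_k-\operatorname{tr}Z_k\ge(1-\kappa)D_k.\tag{A.3}$$

Moreover, $D_k\ge m_{k-1}/F$. The expression defining $\delta$ is concave in $\lambda$, so also $D_k-\operatorname{tr}Z_k\ge\delta m_{k-1}$. With $\tau:=F/(N-1)\ge1$, we obtain

$$m_{k-1}-m_k\ge\max\{\delta,1/(2F)\}\,m_{k-1}\ge m_{k-1}/(R\tau).\tag{A.4}$$

Summing (A.3) and (A.4), by parts in the last case, yields

$$H(\nu)\le RF,\qquad\sum_{k\ge1}D_k\le2(N-1),\qquad\sum_{k\ge1}kD_k\le2H(\nu).\tag{A.5}$$

The first lemma shows that switching cannot concentrate the energy that packet loss injects. Its proof localises the storage function $x^T(\mathbf 1\mathbf 1^T+cI)x$ of Frasca and Hendrickx (2013) and combines it with a smoothing argument in the manner of Nash (1958).

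**Lemma 1.** *(a) $\Sigma_k\preceq bI$ for all $k$.*

*(b) For each $\eta\in(0,1)$ there is $C\ge1$, depending only on $\eta$, such that $\kappa\max_i(\Sigma_k)_{ii}\le\eta$ whenever $N\ge C$ and $k\ge C\tau$.*

*Proof.* Let $c:=2\kappa/(1-\kappa)\le2$, so that $\kappa(2+c)=c$. For vectors with $u\ge y\circ y$, define $Y(y,u):=yy^T+c\operatorname{diag}(u)$. We claim that

$$\mathbb E[A_k^TY(y,u)A_k]\preceq Y(Wy,Wu).\tag{A.6}$$

Indeed, $\operatorname{tr}(YK_{ij})\le h\kappa q(2+c)(u_i+u_j)=chq(u_i+u_j)$. With $\Gamma_i:=\sum_{j\sim i}(x_j-x_i)^2$, the quadratic form of the left side of (A.6) at $x$ is therefore at most

$$(y^TWx)^2+c\sum_iu_i\big[(Wx)_i^2+hq\Gamma_i\big].$$

By the Cauchy–Schwarz inequality and (A.1),

$$(W(x\circ x))_i-(Wx)_i^2=h\Gamma_i-h^2\Big(\sum_{j\sim i}(x_j-x_i)\Big)^2\ge h(1-hd)\Gamma_i\ge hq\Gamma_i.$$

This proves (A.6). Jensen's inequality gives $Wu\ge(Wy)\circ(Wy)$, so (A.6) can be iterated. For $l\le k$ and $V:=W_{\nu_{l+1}}\cdots W_{\nu_k}$, we get

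$$\operatorname{tr}\big(Y(y,u)X_k\big)\le\operatorname{tr}\big(Y(Vy,Vu)X_l\big).\tag{A.7}$$

Taking $l=0$ and $u=y\circ y$ shows $X_k\preceq(1+c)I$. For symmetric loss, every $A_k$ is symmetric and stochastic, so $X_k\preceq I$. This proves (a).

Part (b) follows from (a) if $\kappa\le\eta/3$, so assume $\kappa>\eta/3$. Put $\eta':=\eta/6$ and let $N\ge2/\eta'$.

Let $y$ be a probability vector with $\|y\|^2>\eta'$. Its largest entry $y_*$ exceeds $\eta'$, and fewer than $2/y_*<N$ entries exceed $y_*/2$. Some path with fewer than $2/y_*$ edges therefore leads from the largest entry to an entry of at most $y_*/2$. Cauchy–Schwarz along this path gives $y^TLy\ge y_*^3/8$. By (A.1),

$$\|Wy\|^2\le\|y\|^2-h\kappa\eta'^3/4.$$

As $W$ never increases the norm, $\|Ve_i\|^2\le\eta'$ whenever $k-l=n:=\lceil4/(h\kappa\eta'^3)\rceil$.

Let $v_k:=\max_i(X_k)_{ii}$, which is at most 1 because $\Phi_k$ is row stochastic. Apply (A.7) with $y=u=e_i$ and use $X_l\preceq(1+c)I$:

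$$v_k\le\eta'+\frac c{1+c}v_{k-n}\le\eta'+\frac23v_{k-n}.$$

Hence $v_k\le3\eta'+(2/3)^{\lfloor k/n\rfloor}$. Every term in $F$ is at least $1/(4hd)$, so $\tau\ge\kappa/(4h)$ and $1/(h\kappa)\le36\tau/\eta^2$. Thus $v_k\le4\eta'$ for $k\ge C\tau$, with $C$ depending only on $\eta$. Finally, $(\Sigma_k)_{ii}\le2v_k+6/N\le11\eta'$, and $11\kappa\eta'\le\eta$. ∎

The second lemma provides the storage function. Singular value majorisation was applied to inhomogeneous Markov chains by Saloff-Coste and Zúñiga (2007). The Riccati equation below is the one associated with the first Dirichlet eigenvalue $j_0^2$ of the unit disc.

**Lemma 2.** *Let $0<\omega<j_0$, $\mu:=\omega^2/b$, $c_\omega:=\varrho(\omega)^2$, and $g(x):=\int_0^x\varrho(\sqrt{\mu u})^2\,du$ for $0\le x\le b$. Then $g$ is increasing and convex, $g'(x)\le c_\omega x$, and for all $t>0$,*

$$\operatorname{tr}S_k+(t+1)\operatorname{tr}g(S_k)\le t\operatorname{tr}g(\Sigma_{k-1})+\frac F{\mu t}.\tag{A.8}$$

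*Proof.* The first claims hold because $\varrho(y)/y$ is increasing. By (1), $(y\varrho)'=y(1+\varrho^2)$. With $y=\sqrt{\mu x}$, integration gives $x+g(x)=2y\varrho(y)/\mu$, and therefore

$$xg'(x)=\frac\mu4\big(x+g(x)\big)^2.$$

Take $\sigma\in[0,b]$ and $w^2<1$, and put $x:=w^2\sigma$ and $r:=1/(1-w^2)$. Convexity gives $g(\sigma)-g(x)\ge g'(x)\sigma/r\ge xg'(x)/r$. With $\phi:=x+g(x)$, this yields

$$x+(t+1)g(x)-tg(\sigma)\le\phi-\frac{\mu t}{4r}\phi^2\le\frac r{\mu t}.\tag{A.9}$$

Let $w_i^2$ and $\sigma_i$ be the eigenvalues of $W^2$ and $\Sigma_{k-1}$ on the disagreement space, both in decreasing order. By Horn's inequality (Bhatia, 1997, Theorem IV.2.5), the eigenvalues of $S_k$ are weakly majorised by the numbers $w_i^2\sigma_i$. The function $x+(t+1)g(x)$ is increasing and convex, so the left side of (A.8) is at most the sum of its values at these numbers. Summing (A.9) completes the proof. ∎

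**Proof of (i).** Let $\nu$ be constant, and put $\Sigma:=\sum_{k\ge0}\Sigma_k$ and $Z:=\sum_{k\ge1}Z_k$. By (A.2), (A.3) and (A.5),

$$\Sigma=\sum_{l\ge0}W^l\Pi(I+Z)\Pi W^l,\qquad\operatorname{tr}Z\le2\kappa N.\tag{A.10}$$

Thus $H(\nu)=\operatorname{tr}G+\operatorname{tr}(GZ)\ge\operatorname{tr}G$, which proves $H_{\rm c}\ge F$.

For every link, (A.1) and the resistance bound give $a_{ij}^TGa_{ij}\le1/(2h(1-hd))$. Let $\chi:=2h\kappa qd\max a_{ij}^T\Sigma a_{ij}$, with the maximum over links. Since $K_{ij}\preceq2h\kappa q(e_ie_i^T+e_je_j^T)$, we have $Z\preceq\chi I$, and hence $\Sigma\preceq(1+\chi)G$. It follows that

$$\chi\le\frac{\kappa qd}{1-hd}(1+\chi)\le\kappa d(1+\chi).$$

Therefore $H(\nu)\le(1+\chi)F\le F/(1-\kappa d)$.

For symmetric loss, $Z$ is a non-negative combination of the matrices $a_{ij}a_{ij}^T$ over the links, each of trace 2. Hence $\operatorname{tr}(GZ)\le\operatorname{tr}Z/(4h\kappa)\le N/(2h)$. ∎

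**Proof of (ii).** We use a quadratic decay estimate, analogous to that of Shimizu and Shiraga (2021). By Cauchy–Schwarz and Lemma 1(a),

$$m_{k-1}^2\le\operatorname{tr}(G)\operatorname{tr}\big((I-W^2)\Sigma_{k-1}^2\big)\le bFD_k.$$

Together with (A.3) and (A.4), this gives $m_{k-1}\le(m_{k-1}-m_k)\min\{1/\delta,\hat F/m_{k-1}\}$. Summing over $k$,

$$H(\nu)\le\int_0^{N-1}\min\{1/\delta,\hat F/u\}\,du=\hat F\big(1+\ln(U/\hat F)\big).\qquad∎$$

**Proof of (iii).** Fix $\omega\in(1,j_0)$ and $\eta\in(0,1)$ with $4c_\omega\eta<1$, and take $C$ from Lemma 1. If $N<C$, then (A.5) gives $H(\nu)\le2CF$. Otherwise, put

$$k_0:=\lceil C\tau\rceil,\qquad k_1:=k_0\lceil R(1+\ln R)\rceil.$$

For $k>k_0$, convexity of the trace function $\operatorname{tr}g$ gives

$$\begin{aligned}\operatorname{tr}g(\Sigma_k)-\operatorname{tr}g(S_k)&\le\operatorname{tr}\big(g'(\Sigma_k)\Pi Z_k\Pi\big)\le c_\omega\operatorname{tr}(\Sigma_kZ_k)\\&\le2c_\omega\max_i(\Sigma_k)_{ii}\operatorname{tr}Z_k\le2c_\omega\eta D_k.\end{aligned}$$

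The third inequality uses the form of $K_{ij}$, and the last uses (A.3) and Lemma 1(b). Combine this with $m_k\le\operatorname{tr}S_k+\kappa D_k$ and with (A.8) at $t=k-1$:

$$m_k+k\operatorname{tr}g(\Sigma_k)\le(k-1)\operatorname{tr}g(\Sigma_{k-1})+\frac F{\mu(k-1)}+(\kappa+2c_\omega\eta k)D_k.$$

Summing over $k_0<k\le k_1$ and using (A.5), we get

$$\sum_{k=k_0+1}^{k_1}m_k\le k_0(N-1)g(b)+\frac F\mu\Big(1+\ln\frac{k_1}{k_0}\Big)+F+4c_\omega\eta H(\nu).$$

The terms with $k\le k_0$ contribute at most $(k_0+1)(N-1)\le(C+2)F$ to $H(\nu)$. By (A.4), those with $k>k_1$ contribute at most $RF\exp(-k_1/(R\tau))\le F$. Since $g(b)\le5c_\omega$,

$$(1-4c_\omega\eta)H(\nu)\le F\Big[\frac b{\omega^2}\big(\ln R+\ln(1+\ln R)\big)+C'\Big],$$

where $C'$ depends only on $\omega$ and $\eta$. Choose first $\omega$ close to $j_0$ and then $\eta$ small. The double logarithm is absorbed into $\varepsilon\ln R+C_\varepsilon$, which proves (4). ∎

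## Appendix B. Proof of Theorem 2

We use the construction of Section 4.1. All error terms are uniform in $i$, $s$ and $k$.

**Fixed graphs.** Since $f$ is non-increasing,

$$\sum_ir_{is}\le(t_s/t_{s-1})\,TI_0=(1+o(1))TI_0.$$

The effective resistances from a hub vertex $v_0$ to all vertices sum to $\operatorname{tr}L_s^++N(L_s^+)_{v_0v_0}$. By (7) and $\Lambda N=o(T)$,

$$\operatorname{tr}L_s^+\le2C_0N+\sum_i(n_i+\ell_{is})\ell_{is}\le(2h+o(1))TI_0.$$

Every non-zero eigenvalue satisfies $h\lambda\le3/2$, so $1/(h\lambda(2-h\lambda))\le1/(2h\lambda)+1$. Hence

$$F\le(1+o(1))TI_0.\tag{B.1}$$

For symmetric loss, Theorem 1(i) gives the same bound for $H_{\rm c}$.

**One cluster during one stage.** Fix $i$ and $s$, and write $n=n_i$ and $\ell=\ell_{is}$. Inject a current $1/(n\ell)$ at each vertex of $\mathcal B_i$, and ground the hub end of its path. The resulting potential $\varphi$ falls linearly from 1 to 0 along the path and vanishes outside the cluster and the path. On $\mathcal B_i$ it lies in $[1,1+C_0/\ell]$, because a unit current between two vertices of a block creates potential differences of at most $C_0$.

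The vector $L_s\varphi$ equals $1/(n\ell)$ on $\mathcal B_i$ and is non-positive elsewhere. Therefore

$$W_s\varphi\ge\theta_{is}\varphi,\qquad\theta_{is}:=1-h/(n\ell).$$

Let $u_i$ be the indicator vector of $\mathcal B_i$, scaled to unit length. Then $\varphi/\sqrt n=u_i+\xi$, where $\xi\ge0$ and, by (7), $\|\xi\|^2\le C_0^2/\ell^2+\ell/n=O(\Lambda^{-2})$. Since $W_s$ has non-negative entries,

$$W_s^lu_i\ge\theta_{is}^lu_i-W_s^l\xi\qquad(l\ge0).\tag{B.2}$$

**Concatenating the stages.** Let $\bar\Phi_k:=\mathbb E\Phi_k=W_{\nu_k}\cdots W_{\nu_1}$ and $\Theta_{ik}:=\prod_{l=1}^k\theta_{i\nu_l}$. Each $W_s$ preserves entrywise inequalities and has norm one. Applying (B.2) once per stage gives, for $k<T$,

$$u_i^T\bar\Phi_ku_i\ge\Theta_{ik}-O(\bar s/\Lambda)=\Theta_{ik}-o(1).$$

Now let $k<T/i$, so that $r_{is}>0$ in all stages up to time $k$. From $n_i\ell_{is}\ge h(2r_{is}+1)$ we get $\theta_{is}^2\ge\exp(-1/r_{is})$. The first $t_0$ steps contribute at most $t_0/r_{i1}\le1/f(\Lambda^{-6})=o(1)$ to $-\ln\Theta_{ik}^2$. For the later steps, we use $r_{is}\ge tf(it/T)$ on $t_{s-1}<t\le t_s$. By (6),

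$$\Theta_{ik}^2\ge(1-o(1))\exp\Big(-\int_0^k\frac{dt}{tf(it/T)}\Big)=(1-o(1))\,\psi(ik/T).$$

Since $0\le\Theta_{ik}\le1$, it follows that

$$(u_i^T\bar\Phi_ku_i)^2\ge\psi(ik/T)-o(1)\qquad(0\le k<T/i).\tag{B.3}$$

**Output energy.** The $u_i$ are orthonormal and $\bar\Phi_k$ is doubly stochastic. For every loss model, Jensen's inequality gives

$$\mathbb E\|\Pi\Phi_k\|_F^2\ge\|\bar\Phi_k\|_F^2-1\ge\sum_{i=1}^M(u_i^T\bar\Phi_ku_i)^2-1.$$

Sum this over $0\le k<T$. As $\psi$ is decreasing, its left Riemann sums dominate its integral. Thus (B.3) and (6) yield

$$H(\nu)\ge\sum_{i=1}^M\frac Ti\Big(\frac{I_0}{j_0^2}-o(1)\Big)-T=\big(j_0^{-2}-o(1)\big)TI_0\ln N.$$

Together with (B.1), this proves (5) and its version for $H_{\rm c}$.

**The LMI bound.** By (A.1), the expression defining $\delta$ is at least $(1-\kappa)/F$ at $\underline\lambda$, which is an eigenvalue of one of the graphs. At $\bar\lambda=6$ it is at least $3h$, and this exceeds $1/(2F)$ for large $N$. Hence $\delta\ge1/(2F)$ and $U\le2NF$. ∎

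## Appendix C. Proof of Proposition 1

The Laplacian is the sum of those of the clique and the path, so $\|L\|\le m+4$. Moreover, $\operatorname{tr}L\le m^2+2N$ and $\operatorname{tr}L^2\ge m^2(m-1)$. Therefore $\hat\lambda:=\operatorname{tr}L^2/\operatorname{tr}L=(1-o(1))\bar\lambda$.

Draw the labelling uniformly and independently at each time. The average of $\Pi W^2$ over all labellings is $a\Pi$, where

$$a=1-\frac{2h\operatorname{tr}L-h^2\operatorname{tr}L^2}{N-1}.$$

The output energy of the mean dynamics thus has the average value

$$\sum_{k\ge0}a^k\operatorname{tr}L^2=\frac{(N-1)\hat\lambda}{h(2-h\hat\lambda)}=(1-o(1))U',$$

where we used $h\bar\lambda=p\le1$ and $\kappa\to0$. Some deterministic sequence attains at least this average. By Jensen's inequality, its output energy under packet loss is no smaller. The matching upper bound $U'$ is that of Hespe and Werner (2023).

For a constant sequence, (A.10) applies because Assumption 3 holds. Since $L^2G\preceq L/h$, the output energy is

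$$\operatorname{tr}\big(L^2G(I+Z)\big)\le\frac{\operatorname{tr}L+\bar\lambda\operatorname{tr}Z}{h}\le\frac{m^2+4N}{h}.$$

As $U'\ge(N-1)m/(2h)$, this is $O(m^{-1/2})U'$. ∎
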